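# Zipf's Law and the Scaling Law of Feature Emergence: Learning Group Arithmetic from Near-Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Li₂ framework of Tian (2025) describes feature learning in grokking as gradient ascent on an energy $\mathcal E$. Its $M\log M$ scaling law says when the features of a group of order $M$ survive as local maxima, but not whether training finds them. We prove a scaling law for finding them, and show that it is set by the skew of the data. We study two-layer networks of product units, with one operand uniform and the other following a power law with exponent $s>1/2$. Above an explicit sample size, *every* local maximum of the empirical energy is an irreducible-representation feature, for every finite group. For Abelian groups and complex weights, $O(\log M)$ randomly initialized nodes then classify the *entire* table correctly, from
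$$n=M^{1+|s-1|}\,\mathrm{polylog}\,M$$
samples and after polylogarithmically many perturbed gradient steps. We prove lower bounds with the same exponent. The optimum is Zipf's law $s=1$, where samples and running time are both near-linear in $M$. With uniform data, memorizing local maxima persist up to $M^{2-o(1)}$ samples.

## 1 Introduction

A network trained on part of a group's multiplication table can generalize to the rest (Power et al., 2022). How much of the table does gradient training need? About $M\log M$ random entries determine the group (Balister et al., 2026), whereas permutation-equivariant kernel methods need a constant fraction of all $M^2$ entries (Mohamadi et al., 2024).

Tian (2025) approaches this question through the energy $\mathcal E$ that each hidden node climbs during independent feature learning (Stage II). On the full table, its local maxima correspond to irreducible representations (irreps). Theorem 4 there states that $d^2M\log M$ uniform samples preserve the maxima of $d$-dimensional irreps. However, sampling also creates memorizing maxima, and a randomly initialized node starts far from every feature. Emergence requires control of the whole landscape.

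We obtain this control when a few values of one operand are frequent. These values form the *head* of the data. The head removes every local maximum that is not a feature (Thm. 1). In the Abelian case, an exact symmetry then gives each rare value the correct embedding from a single example (Thm. 2). Up to logarithms, the most frequent value must be seen $M$ times and the rarest once. Zipf's law has exactly this ratio (Thms. 3 and 4).

**Comparison with existing grokking frameworks.** The guarantee of Tian (2025) is local. The $\tilde O(M^{5/3})$ classification bound of Mohamadi et al. (2024) concerns networks of small norm that fit the data. Our guarantees follow the dynamics from random initialization. We know of no earlier proof, for any sampling distribution, that gradient training recovers a group table from a near-linear number of samples.

**Summary.**

- *Emerging features.* With a heavy head, gradient flow converges to an irrep feature from almost every start, for any finite group and real or complex weights.
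- *Generalization.* For Abelian groups, including modular addition, the features give zero error on all $M^2$ pairs.
- *Scaling law.* For $s>1/2$ the sample exponent is $1+|s-1|$, from above and from below.
- *Curated data.* With repetition, $3M-2$ distinct examples suffice for modular addition.

## 2 Problem formulation

**The task.** Let $H$ be a group of order $M\ge3$. The input $(a,b)$ has label $ab$, and occurs $\xi_{ab}$ times in a training set of size $N$. The learner treats operands and labels as anonymous tokens.

**The network.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A hidden node has unit vectors $u,v\in\mathbb F^H$ as weights, and activation
$$f(a,b)=u_av_b=\tfrac14\big[(u_a+v_b)^2-(u_a-v_b)^2\big].$$
This is a tied pair of quadratic nodes. Such pairs, over $\mathbb C$, are used in the reconstruction theorem of Tian (2025, Thm. 3). Shutman et al. (2025) call the real version the Hadamard model. We let $u$ range over $\mathcal U=\mathbb F^H$, or over $\mathcal U=\mathbf 1^\perp$ if the constant feature is to be excluded.

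**The energy function.** With $Y$ the matrix of one-hot labels,
$$\mathcal E(u,v)=\tfrac12\|Y^\top f\|^2=\tfrac12\|\hat B(u,v)\|^2,\qquad \hat B(u,v)_h=\sum_{ab=h}\xi_{ab}u_av_b. \tag{1}$$
On the full table, with zero-mean weights, this is the Li₂ energy up to a constant factor. In Stage II, each node starts uniformly on the product of the two unit spheres and follows the gradient of $\mathcal E$ there.

A point is **stable** if its gradient vanishes and its Hessian is negative semidefinite. Every local maximum is stable, and gradient flow converges to a stable point almost surely (Appendix A).

**Features.** Write $\mathbb F^H=\bigoplus_k\mathcal H_k$ for the orthogonal decomposition into irrep subspaces (isotypic components). Each is invariant under left and right translation. Put $D=\max_k\dim\mathcal H_k$. Then $D\le2d^2$, where $d$ is the largest complex irrep dimension. A node is a **$\rho$-feature** if $\mathrm{dist}(u,\mathcal H_k)\le\rho$ for some $\mathcal H_k\subseteq\mathcal U$.

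We write $\circ$ for the entrywise product. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 3 Stage II: Independent feature learning on skewed data

### 3.1 The head of the data

Call $S\subseteq H$ **$\gamma$-separating**, for $0<\gamma\le1$, if
$$\frac1{|S|}\sum_{b\in S}|\phi_b-\psi_b|^2\ge\gamma^2\|\phi\|_\infty^2\qquad\text{for all }\phi\in\mathcal H_k,\ \psi\in\mathcal H_l,\ k\ne l. \tag{2}$$

**Lemma 1 (Short heads separate irreps).** *A uniformly random set of size $R=\min\{M,\lceil64D\log M\rceil\}$ is $(2D)^{-1/2}$-separating with probability at least $1-1/M$.*

We compare the data with *balanced* data, in which $(a,b)$ has a weight $\lambda_b\ge0$ that does not depend on $a$. Let $B$ be the map (1) with $\lambda_b$ in place of $\xi_{ab}$. For a $\gamma$-separating head $S$ on which $\lambda>0$, define
$$\ell=\min_{b\in S}\frac{\lambda_b}{\|\lambda\|},\qquad \kappa=\frac1{\gamma\ell^3},\qquad \tau=\max_{\|u\|=\|v\|=1}\frac{\|\hat B(u,v)-B(u,v)\|}{\|\lambda\|}.$$
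The number $\kappa\ge1$ measures the quality of the head. The number $\tau$, in which $u$ ranges over all of $\mathbb F^H$, measures imbalance. A point is **$\epsilon$-stable** if its gradient norm and its top Hessian eigenvalue are both at most $\epsilon\|\lambda\|^2$.

### 3.2 Local maxima of the energy function

**Theorem 1 (Every stable point is a feature).** *Let $H$ be any finite group. Let $(u,v)$ be $\epsilon$-stable, and suppose $\rho:=10\kappa(\epsilon+12\tau)^{1/3}\le1$. Then for some $\mathcal H_k\subseteq\mathcal U$,*
$$\mathrm{dist}(u,\mathcal H_k)\le\rho,\qquad \mathrm{dist}(v,\lambda\circ\mathcal H_k)\le4\kappa\rho^2.$$

The head acts in two ways. First, any node can gain energy by moving $v$ onto a frequent token, so stable points lie far above the noise. Second, if $u$ mixes two irreps, they pull $v$ in different directions on $S$, which makes the mixture a saddle.

**Corollary 1 (The $d^2M\log M$ law, globally).** *Train on $H\times S$, with $S$ as in Lemma 1. This uses $O(d^2M\log M)$ samples. With probability at least $1-1/M$, every stable point has $u$ exactly in one irrep subspace.*

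This is Thm. 1 with $\lambda=\mathbf 1_S$ and $\tau=\epsilon=0$.

### 3.3 Representation power of learned features

Given $K$ nodes, let $\mathbf f(a,b)\in\mathbb F^K$ be the hidden vector. Let $\mathbf m_h$ be the sum of the hidden vectors of the training samples with label $h$. One gradient step on a zero-initialized top layer produces multiples of these vectors. We normalize them and predict
$$\hat h(a,b)=\arg\max_h\ \mathrm{Re}\,\langle\mathbf m_h,\mathbf f(a,b)\rangle/\|\mathbf m_h\|. \tag{3}$$

Thm. 1 says little about rare tokens, whose weights are far smaller than its error. The next theorem determines their phases exactly.

**Theorem 2 (Recovery of the whole table).** *Let $H$ be Abelian and $\mathcal U=\mathbb C^H$. Suppose $\tau\le c\kappa^{-12}$ and every $b\in H$ occurs at least once as a second operand.*

1. *There are entrywise positive vectors $u^*,v^*$ such that the stable points are exactly $(\alpha\,\chi\circ u^*,\ \beta\,\chi\circ v^*)$, where $\chi$ is a character of $H$ and $|\alpha|=|\beta|=1$. All are global maxima.*
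2. *Train $K\ge16\log M$ nodes by gradient flow. With probability at least $1-1/M$, the prediction (3) is correct on all $M^2$ pairs at all sufficiently large times.*
3. *With probability at least $1-2/M$, perturbed gradient ascent reaches zero error on all pairs in $\mathrm{poly}(\kappa,\log(KN))$ steps per node.*

The perturbed method is specified in Appendix B.2. For $H=\mathbb Z_2^m$ the characters are real, and the same proof applies to real weights.

**Corollary 2 (Curated data).** *For $H=\mathbb Z_M$, take every pair with $b\in\{0,1\}$, repeated $CM^{13}$ times, and any one pair for each other $b$. Thm. 2 applies to these $3M-2$ distinct examples.*

## 4 The scaling laws of memorization and generalization

Let $\nu_1\ge\dots\ge\nu_M>0$ be probabilities, assigned to the elements of $H$ in uniformly random order. Draw $\mathrm{Poisson}(n)$ independent samples with $a$ uniform and $b\sim\nu$. Given the order, the counts $\xi_{ab}$ are independent Poisson variables with means $\lambda_b=n\nu_b/M$.

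**Theorem 3 (Amount of samples for features to emerge).** *Let $R$ be as in Lemma 1 and $\kappa=\sqrt{2D}\,(\|\nu\|_2/\nu_R)^3$.*

1. *For any finite group and $\rho\in(0,1]$, if*
$$n\ge C\,\frac{M}{\|\nu\|_2}\,(\kappa/\rho)^6\log^5M,$$
*then with probability at least $1-2/M$ every stable point is a $\rho$-feature.*
2. *For Abelian $H$, the hypotheses of Thm. 2 hold with probability at least $1-3/M$ if*
$$n\ge C\,\frac{M}{\|\nu\|_2}\,\kappa^{24}\log^5M+\frac{2\log M}{\nu_M}.$$

Now let $\nu_r\propto r^{-s}$ with $s>1/2$ fixed. Then $\|\nu\|_2\asymp\nu_1$, so $\kappa$ is polynomial in $D\log M$. The two requirements scale as follows.

| Exponent | Head: $M/\lVert\nu\rVert_2$ | Tail: $1/\nu_M$ |
|---|---|---|
| $1/2<s<1$ | $M^{2-s}$ | $M$ |
| $s=1$ | $M\log M$ | $M\log M$ |
| $s>1$ | $M$ | $M^s$ |

**Corollary 3 (Scaling law).** *Fix $s>1/2$. For Abelian $H$ and $n=M^{1+|s-1|}(\log M)^{C_s}$, a network of $\lceil16\log M\rceil$ complex nodes classifies the whole table correctly after $\mathrm{polylog}\,M$ perturbed gradient steps, with probability at least $1-5/M$.*

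A gradient step costs $O(N+M)$ operations per node. At $s=1$, the total training cost is therefore $M\,\mathrm{polylog}\,M$. Neither branch of the exponent can be lowered.

**Theorem 4 (Converse).** *Let $\nu_r\propto r^{-s}$.*

1. *Fix $s\in(1/2,1)$, $D$ and $\delta>0$. There is $c=c(s,D,\delta)>0$ such that, for large $M$ and $M\log^3M\le n\le cM^{2-s}$, with probability at least $1-\delta$ no stable point is a $c$-feature.*
2. *Fix $s\ge1$. If $n=o(M^s)$, then with probability $1-o(1)$ only $o(M)$ second operands occur. Every stable point of positive energy has $v_b=0$ on all the others.*

Thus for $1/2<s<1$, gradient flow passes from almost never finding a feature to almost always finding one, within a polylogarithmic window around $M^{2-s}$.

The conclusion of Thm. 3 fails for uniform data until nearly the whole table is seen.

**Proposition 1 (Memorization solutions under uniform data).** *Let $\nu$ be uniform, $\mathcal U=\mathbb F^H$, and $n=M^{2-\beta}$ with $\beta\in(0,1)$ fixed. With probability $1-o(1)$, $\mathcal E$ has a local maximum $(e_a,e_b)$ that responds to a single input.*

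## 5 Discussion

**Skew has two effects.** At $n=M\,\mathrm{polylog}\,M$, moderate skew removes every feature from the set of local maxima. At the same sample size, Zipf skew removes everything else. What matters is whether the frequent tokens have been paired with nearly every first operand.

**Training and test distributions can differ.** Thm. 2 gives zero error on every pair, so it applies to uniform test data. A rare token needs only one example because the head has already fixed the geometry of the first operand and the labels.

**Relation to the training loss.** Let $F$ be the activation matrix and $J_\eta=\min_V\frac12\|Y-FV\|^2+\frac\eta2\|V\|^2$. As $\eta\to\infty$, the function $\eta(\frac12\|Y\|^2-J_\eta)$ converges with all derivatives to $\sum_j\mathcal E(u_j,v_j)$, and $\eta V\to F^*Y$. Correct classification with a strict margin at a fixed time is an open condition. So gradient flow on $J_\eta$ over the spheres also reaches zero error, with probability at least $1-3/M$, when $\eta$ is large enough and the top layer is normalized as in (3).

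## 6 Related Works

**Dynamics on group tasks.** Kunin et al. (2025) and He et al. (2026a,b) analyze how nodes select frequencies and irreps. Kumar and Sankaranarayanan (2026) study grokking under a sampled split. Y. Wang et al. (2026) relate Fourier modes to statistics of the data. Tomàs Bernal et al. (2026) show that symmetries of the training set affect feature-learning kernels.

**Helpful data distributions.** The idea that skew helps is not ours. It was observed for arithmetic by Charton (2024) and Charton and Kempe (2024). It was proved for parities by Daniely and Malach (2020) and Abbe et al. (2023), and studied for skill composition by Z. Wang et al. (2026). Our contributions are the global landscape theorem for groups, exact recovery of the table, and the two-sided exponent.

**Techniques.** Moving mass between irreps is the test used by Tian (2025, Thm. 2). We couple it to a move of $v$ to obtain a variance bound. Recovering a tensor from a few slices goes back to simultaneous diagonalization (Leurgans et al., 1993). Lemma 1 is a variant of the theorem of Alon and Roichman (1994). The change of phases in Thm. 2 is familiar from angular synchronization (Singer, 2011).

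## 7 Conclusion, Limitations, and Future Work

A heavy head makes the empirical energy landscape globally benign. This yields a scaling law for the emergence of features from random initialization, with its near-linear optimum at Zipf's law.

**Limitations.** We analyze Stage II and a normalized readout, and do not treat interacting nodes or the delay of grokking. Untied quadratic nodes have extra square terms, which our results do not cover. Emergence is proved for all groups, but generalization only for Abelian groups whose characters take values in $\mathbb F$. The first operand is uniform, and the frequent tokens must satisfy (2). The logarithmic powers are not optimized. For $s\le1/2$ we do not determine the threshold from random initialization: Prop. 1 shows that traps exist at $s=0$, but not that most nodes reach them.

## References

- Abbe, Cornacchia, Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS 2023.
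- Alon, Roichman. Random Cayley graphs and expanders. *Random Struct. Algorithms*, 1994.
- Balister, Illingworth, Scott, Tamitegama. Reconstructing groups. arXiv:2612.23357, 2026.
- Bandeira, van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- Charton. Learning the greatest common divisor: explaining transformer predictions. ICLR 2024.
- Charton, Kempe. Emergent properties with repeated examples. 2024.
- Criscitiello, Boumal. Efficiently escaping saddle points on manifolds. NeurIPS 2019.
- Daniely, Malach. Learning parities with neural networks. NeurIPS 2020.
- He, Wang, Chen, Yang. On the mechanism and dynamics of modular addition. arXiv:2602.16849, 2026a.
- He, Wang, Zhang, Chen, Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.
- Kumar, Sankaranarayanan. Flat loss, evolving features: grokking in modular addition. arXiv:2610.22593, 2026.
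- Kunin et al. Alternating gradient flows. NeurIPS 2025.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- Leurgans, Ross, Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- Mohamadi, Li, Wu, Sutherland. Why do you grok? ICML 2024.
- Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. 2022.
- Shutman, Louidor, Tessler. Learning words in groups. arXiv:2509.06931, 2025.
- Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.
- Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519, 2025.
- Tomàs Bernal, Mallinar, Belkin. Breaking data symmetry is needed for generalization in feature learning kernels. arXiv:2604.00316, 2026.
- Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
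- Y. Wang, Yao, Liu, Lu, Xu. Probability-signature dynamics. arXiv:2610.11833, 2026.
- Z. Wang, Dang, Lee, Lyu. The power of power law: asymmetry enables compositional reasoning. 2026.

## A Cited results

**(T1) Convergence of gradient flow.** The gradient flow of a real-analytic function on a compact analytic manifold converges to a critical point, by Łojasiewicz's theorem. For ascent, the starts whose limit has a positive Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).

**(T2) Escaping saddles** (Criscitiello and Boumal, 2019). Consider a function on a manifold of dimension $m$, with values in an interval of length $O(1)$. Suppose its pullbacks by the exponential map have $O(1)$-Lipschitz gradients and Hessians on unit balls. For small $\epsilon$, with probability $1-\delta$, perturbed Riemannian gradient ascent visits a point with gradient norm at most $\epsilon$ and Hessian at most $O(\sqrt\epsilon)$ within $O(\epsilon^{-2}\log^4(m/\epsilon\delta))$ steps. Its perturbations are uniform in a tangent ball.

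**(T3) Matrix Chernoff without replacement** (Tropp, 2011, Thm. 2.2). Sample $R$ matrices without replacement from a family of positive semidefinite $m\times m$ matrices with norms at most $L$ and mean $\mu I$. Their sum is at least $\frac12R\mu I$, except with probability $me^{-R\mu/8L}$.

**(T4) Norms of random matrices** (Bandeira and van Handel, 2016, Thm. 3.1, after symmetrization). Let $X$ have independent entries and at most $M$ rows and columns. Then $\mathbb E\|X-\mathbb EX\|\le C\,\mathbb E[r+\sqrt{\log M}\max|X_{ij}|]$, where $r$ is the largest Euclidean norm of a row or column of $X$.

## B Independent feature learning (Sec. 3)

Inner products are conjugate-linear in the first argument.

**Proof of Lemma 1.** The projection $P$ onto a translation-invariant subspace of dimension $m$ has constant diagonal $m/M$. In particular,
$$\|\phi\|_\infty^2\le(D/M)\|\phi\|^2\qquad(\phi\in\mathcal H_k). \tag{4}$$
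Fix $k\ne l$. Apply (T3) to the matrices $Pe_be_b^*P$ on $\mathcal H_k\oplus\mathcal H_l$, with $\mu=1/M$ and $L=2D/M$. Except with probability $2De^{-R/16D}$, the left side of (2) is at least
$$\frac{\|\phi-\psi\|^2}{2M}\ge\frac{\|\phi\|^2}{2M}\ge\frac{\|\phi\|_\infty^2}{2D}.$$
Take a union bound over at most $M^2/2$ pairs. If $R=M$, the inequality always holds. ∎

In B.1 and B.2 we divide $\xi$ and $\lambda$ by $\|\lambda\|$. Then $\|\lambda\|=1$ and $\|B(x,y)\|\le\|x\|\|y\|$. Write $\mathcal E_0=\frac12\|B(u,v)\|^2$.

### B.1 Local maxima of the energy function (Sec. 3.2)

**Proof of Theorem 1.** Put $z=B(u,v)$ and $\mu=\|z\|\le1$. On a tangent vector $(x,y)$, the gradient and Hessian of $\mathcal E_0$ are
$$\mathrm{Re}\langle z,\,B(x,v)+B(u,y)\rangle, \tag{5}$$
$$\|B(x,v)+B(u,y)\|^2+2\,\mathrm{Re}\langle z,B(x,y)\rangle-\mu^2(\|x\|^2+\|y\|^2). \tag{6}$$
Each term is built from inner products of two values of $B$. Since $\tau\le1$, replacing $B$ by $\hat B$ changes such an inner product by at most $3\tau$ times the product of the norms of its four arguments. So $(u,v)$ is $\varepsilon$-stable for $\mathcal E_0$, where $\varepsilon=\epsilon+12\tau$. The assumption $\rho\le1$ gives $\varepsilon\le\ell^2/4$.

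**The energy is large.** Define $Q\succeq0$ by $y^*Qy=\|B(u,y)\|^2$. Taking $x=0$ in (5) and (6) gives $\|Qv-\mu^2v\|\le\varepsilon$, and $y^*Qy\le(\mu^2+\varepsilon)\|y\|^2$ for $y\perp v$. Hence $\|Q\|\le\mu^2+2\varepsilon$. Since $Q_{bb}=\lambda_b^2$,
$$\mu^2\ge\ell^2/2. \tag{7}$$

**Decomposition into irreps.** Write $u=\sum_k\sqrt{p_k}\,u^k$ with unit vectors $u^k\in\mathcal H_k$. Let $\mathbb E$ denote the average over $k\sim p$. Set
$$z^k=B(u^k,v),\qquad q_k=\|z^k\|^2,\qquad \phi^k_b=\sum_a\overline{u^k_a}\,z^k_{ab},\qquad g^k=\lambda\circ\phi^k.$$
By right invariance, $B(u^k,y)\in\mathcal H_k$ for all $y$. By left invariance, $\phi^k\in\mathcal H_k$. Also $\langle B(u^k,y),z^k\rangle=\langle y,g^k\rangle$. Therefore
$$\mathbb Eq_k=\mu^2,\qquad \mathbb Eg^k=Qv,\qquad q_k=\langle v,g^k\rangle\le\|g^k\|\le\|\phi^k\|_\infty\le1. \tag{8}$$

For real numbers $\theta_k$ with $\mathbb E\theta=0$, the vector $x=\sum_k\theta_k\sqrt{p_k}\,u^k$ lies in $\mathcal U$, is tangent, and has $\|x\|^2=\mathbb E\theta^2$. Taking $\theta_k=q_k-\mu^2$ and $y=0$ in (5) gives
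$$\mathrm{Var}(q_k)\le\varepsilon^2. \tag{9}$$

**The irreps agree on the gradient of $v$.** Let $y_0$ be a unit tangent vector at $v$. Put $\theta_k=\mathrm{Re}\langle y_0,g^k-Qv\rangle$ and $V=\mathbb E\theta^2$. Then $|\theta_k|\le2$ and $V\le1$. Substitute the corresponding $x$ and $y=Vy_0$ in (6), and drop the nonnegative term $\|B(u,y)\|^2$:
$$\mathbb E[\theta^2(q-\mu^2)]+4V^2-\mu^2V^2\le\varepsilon(V+V^2).$$
By (9), the first term is at least $-2\varepsilon\sqrt V$. Thus $3V^2\le4\varepsilon\sqrt V$, and so $V\le2\varepsilon^{2/3}$.

The only real direction that is not tangent is $v$ itself, and (9) covers it. Hence $\mathrm{Var}(\mathrm{Re}\langle y,g^k\rangle)\le3\varepsilon^{2/3}$ for every unit vector $y$. Apply this to $y=e_b$ and, over $\mathbb C$, to $y=\mathrm ie_b$. For independent $k,l\sim p$ we get
$$\mathbb E|g^k_b-g^l_b|^2\le12\varepsilon^{2/3}\qquad\text{for every }b.$$

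**Only one irrep is present.** Average over $b\in S$ and use (2) and (8):
$$\gamma^2\ell^2\,\mathbb E[\mathbf 1_{k\ne l}\,q_k^2]\le12\varepsilon^{2/3}.$$
By (9) and the triangle inequality in $L^2$,
$$\mu^2\sqrt{\Pr(k\ne l)}\le\frac{\sqrt{12}\,\varepsilon^{1/3}}{\gamma\ell}+\varepsilon\le\frac{5\varepsilon^{1/3}}{\gamma\ell}.$$
With (7), this gives $\Pr(k\ne l)\le\rho^2$. For the index $k_0$ of largest mass,
$$\mathrm{dist}(u,\mathcal H_{k_0})^2=1-p_{k_0}\le1-\textstyle\sum_kp_k^2\le\rho^2.$$
Finally, $\|\mu^2v-p_{k_0}g^{k_0}\|\le\varepsilon+\rho^2\le2\rho^2$. Dividing by $\mu^2$ and using (7) proves the bound on $v$. ∎

### B.2 Representation power of learned features (Sec. 3.3)

**Proof of Theorem 2.** For any data and any character $\chi$,
$$\hat B(\chi\circ u,\chi\circ v)=\chi\circ\hat B(u,v).$$
So $\mathcal E$ and $\mathcal E_0$ are invariant under the group $G$ of isometries $(u,v)\mapsto(\alpha\chi\circ u,\beta\chi\circ v)$. Taking entrywise moduli cannot decrease $\mathcal E$. Hence there is a nonnegative global maximizer $w^*=(u^*,v^*)$.

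Let $u^0=\mathbf 1/\sqrt M$ and $p_\chi=|\langle\chi,u\rangle|^2/M$. Then
$$2\mathcal E_0=\sum_\chi p_\chi|\langle\lambda\circ\chi,v\rangle|^2. \tag{10}$$
For $\chi\ne1$, separation gives
$$1-|\langle\lambda\circ\chi,\lambda\rangle|^2=\min_{\alpha\in\mathbb C}\|\lambda\circ(\chi-\alpha\mathbf 1)\|^2\ge\gamma^2\ell^2\ge\kappa^{-2}. \tag{11}$$
We choose small constants $c_0,c_1,c$, in this order.

**Local concavity.** For $x\perp u^0$ and $y\perp\lambda$, let
$$\Psi(x,y)=\frac{\|\hat B(u^0+x,\lambda+y)\|^2}{2(1+\|x\|^2)(1+\|y\|^2)}.$$
This is the energy of the normalized pair. With $B$ in place of $\hat B$, its Hessian at $0$ is $\|B(x,\lambda)\|^2-\|x\|^2-\|y\|^2$. By (11), this is at most $-\kappa^{-2}(\|x\|^2+\|y\|^2)$. Passing to $\hat B$ changes the Hessian by $O(\tau)$, and third derivatives are $O(1)$ on the unit ball. So $\Psi$ is $\frac12\kappa^{-2}$-strongly concave on the ball $\mathcal N$ of radius $c_0\kappa^{-2}$.

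**High energy forces a point into $\mathcal N$.** Let $t=c_1\kappa^{-6}$ and $\Omega=\{\mathcal E\ge\frac12-\frac t4\}$. Since $|\mathcal E-\mathcal E_0|\le\frac32\tau$, we have $w^*\in\Omega$, and $2\mathcal E_0\ge1-t$ on $\Omega$.

Take a point of $\Omega$. By (10), after applying an element of $G$, it satisfies $\|v-\lambda\|\le\sqrt{2t}$. By (11), every $\chi\ne1$ then has
$$|\langle\lambda\circ\chi,v\rangle|^2\le1-\kappa^{-2}+2\sqrt{2t}\le1-\tfrac12\kappa^{-2}.$$
So (10) gives $1-p_1\le2\kappa^2t$, and after a change of phase, $\|u-u^0\|\le2\kappa\sqrt t$. Every point of $\Omega$ is thus represented, up to $G$, in the interior of $\mathcal N$. Strong concavity now yields
$$\mathrm{dist}(w,Gw^*)^2\le C\kappa^2\big(\mathcal E(w^*)-\mathcal E(w)\big)\le C^2\kappa^4\|\mathrm{grad}\,\mathcal E(w)\|^2\qquad(w\in\Omega). \tag{12}$$

**Stable points lie in $\Omega$.** Let $w$ be $c\kappa^{-12}$-stable. Thm. 1 applies with $\rho\le Cc^{1/3}\kappa^{-3}$, and both distances there are at most $\rho$. By (10), $2\mathcal E_0(w)\ge(1-\rho^2)^2$, so $w\in\Omega$. If $w$ is exactly stable, (12) gives $w\in Gw^*$. Conversely, every point of $Gw^*$ is a global maximum.

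**Positivity.** Put $z^*=\hat B(u^*,v^*)$ and $\mu=\|z^*\|\le2$. The critical point equations are
$$\mu^2u^*_a=\sum_b\xi_{ab}v^*_bz^*_{ab},\qquad \mu^2v^*_b=\sum_a\xi_{ab}u^*_az^*_{ab}. \tag{13}$$
Taking moduli in the bound on $v$ above gives $\|v^*-\lambda\|\le\sqrt{2t}\le\ell/2$. Also $|\xi_{ab}-\lambda_b|\le\tau\le\ell/2$. So $v^*_b\ge\ell/2$ and $\xi_{ab}\ge\ell/2$ for $b\in S$. By (1) and (13), for $b,b'\in S$,
$$z^*_{ab}\ge\tfrac14\ell^2u^*_a,\qquad u^*_{ab'b^{-1}}\ge\tfrac1{64}\ell^4u^*_a.$$

Consider the random walk with steps $b'b^{-1}$, where $b,b'$ are uniform in $S$. By (2), its nontrivial eigenvalues lie in $[0,1-\gamma^2]$. Fourier inversion shows that it can reach every element in $m=\lceil\gamma^{-2}\log M\rceil$ steps. Hence
$$\min_au^*_a\ge M^{-1/2}(\ell^4/64)^m.$$
This bounds $z^*$ from below, and then (13) bounds $v^*_b$ from below, since each $b$ occurs. Before normalization $(1-\tau)\|\lambda\|\le N$, so each nonzero normalized count is at least $1/(2N)$. All entries of $u^*,v^*,z^*$ are therefore at least
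$$\omega=\exp(-\mathrm{poly}(\kappa,\log N)).$$
This proves part 1.

**The readout.** By (T1), node $j$ converges to some $(\alpha_j\chi_j\circ u^*,\beta_j\chi_j\circ v^*)$. The flow commutes with $G$, and the initialization is $G$-invariant. So the characters $\chi_j$ are independent and uniform. In the limit,
$$\mathbf f(a,b)_j=\alpha_j\beta_j\chi_j(ab)\,u^*_av^*_b,\qquad(\mathbf m_h)_j=\alpha_j\beta_j\chi_j(h)\,z^*_h.$$
The cosine between these two vectors is $\frac1K\sum_j\mathrm{Re}\,\chi_j(abh^{-1})$. It equals $1$ when $h=ab$. Otherwise, Hoeffding's inequality shows that it exceeds $1/2$ with probability at most $e^{-K/8}\le M^{-2}$. A union bound over the $M-1$ possible values of $abh^{-1}$ proves part 2.

**Number of steps.** For each node, run the method of (T2) and keep the iterate of highest energy. Then continue by plain gradient ascent with a small constant step. The hypotheses of (T2) hold with absolute constants because $\|\hat B(x,y)\|\le2\|x\|\|y\|$.

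With probability $1-1/(MK)$, the first phase visits a $c\kappa^{-12}$-stable point within $\mathrm{poly}(\kappa,\log(MK))$ steps. The retained iterate then lies in $\Omega$. Each plain step raises $\mathcal E$ by a constant times the squared gradient norm. So the iterates stay in $\Omega$, and by (12) the energy gap contracts by a factor $1-c\kappa^{-2}$ per step.

After $O(\kappa^2\log(\kappa/\omega))$ steps, the distance to $Gw^*$ is at most $c\omega^2$. Every cosine is then within $1/5$ of its value at the nearest points of $Gw^*$. The algorithm commutes with $G$ in distribution, so the dominant characters of the nodes are again independent and uniform. This proves part 3. ∎

**Proof of Corollary 2.** Let $S=\{0,1\}$. For any $M$-th root of unity $\zeta\ne1$ and any $\alpha\in\mathbb C$,
$$\tfrac12\big(|1-\alpha|^2+|\zeta-\alpha|^2\big)\ge\tfrac14|1-\zeta|^2\ge4/M^2.$$
So $S$ is $(2/M)$-separating. Take $\lambda=CM^{13}\mathbf 1_S$, which gives $\kappa=\sqrt2M$. The remaining samples contribute at most $\sum_b|v_b|\le\sqrt M$ to $\|\hat B(u,v)-B(u,v)\|$. Hence $\tau\le c\kappa^{-12}$ for large $C$. ∎

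## C Scaling laws of memorization and generalization (Sec. 4)

In this appendix the counts $\xi_{ab}$ are not normalized.

### C.1 Upper bounds

**Lemma 2 (Sampling noise).** *If $\|\lambda\|\ge1$, then $\tau\le C\|\lambda\|^{-1/2}\log^{5/2}M$ with probability at least $1-1/M$.*

**Proof.** Let $T(x,y,w)=\sum_{a,b}(\xi_{ab}-\lambda_b)x_ay_bw_{ab}$. First take $x,y,w\in\{0,\pm1\}^H$. Let $m$ be the largest of their support sizes and $P$ the product of the three sizes. Any two of $a,b,ab$ determine the third, so at most $P/m$ pairs $(a,b)$ contribute.

Delete all coordinates that meet no contributing pair. This leaves $T$ unchanged and does not increase $P$. Afterwards $m$ is at most the number of contributing pairs, so we may assume $m^2\le P$.

Bernstein's inequality for Poisson variables gives
$$\Pr\Big[|T|>\sqrt{2\lambda_{\max}(P/m)\,t}+t\Big]\le2e^{-t}.$$
There are at most $(2M+1)^{3m}$ triples for each $m$. Take $t=Cm\log M$ and a union bound. With probability at least $1-1/M$, every triple satisfies
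$$|T|\le C\sqrt P\,\big(\sqrt{\lambda_{\max}\log M}+\log M\big).$$

Now sort the moduli of a real unit vector as $r_1\ge\dots\ge r_M$, and put $r_{M+1}=0$. The vector is a nonnegative combination of normalized $\{0,\pm1\}$-vectors, with coefficients summing to
$$\sum_j(r_j-r_{j+1})\sqrt j=\sum_jr_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\log M}.$$
Apply this to all three arguments. Splitting into real and imaginary parts costs a factor of at most $8$. Finally use $\lambda_{\max}\le\|\lambda\|$. ∎

**Proof of Theorem 3.** Let $S$ consist of the $R$ most frequent tokens. It is a uniformly random set, so Lemma 1 applies, and $\ell=\nu_R/\|\nu\|_2$. Also $\|\lambda\|=n\|\nu\|_2/M$.

In part 1, Lemma 2 gives $10\kappa(12\tau)^{1/3}\le\rho$, and Thm. 1 applies with $\epsilon=0$. In part 2, it gives $\tau\le c\kappa^{-12}$. The probability that some $b$ is missing is at most $Me^{-n\nu_M}\le1/M$. ∎

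Corollary 3 follows from Thms. 2 and 3.

### C.2 Lower bounds

**Proof of Theorem 4, part 1.** Index second operands by rank, so that $\lambda_r=\lambda_1r^{-s}$. Here constants may depend on $s,D,\delta$, but not on a small constant $t$ that is fixed at the end. We have
$$\lambda_1\asymp n/M^{2-s},\qquad M\lambda_M\asymp n/M\ge\log^3M,\qquad L(r):=\sum_{b\le r}\lambda_b\asymp\lambda_1r^{1-s}.$$
Choose the constant in the theorem so that $\lambda_1\le t^2$. Let $r_1$ and $r_2$ be the least ranks with $L(r_1)\ge t$ and $L(r_2)\ge t^2$. Then $L(r_1)\le2t$ and $L(r_2)\le2t^2$. Since $s>1/2$,
$$\lambda_{r_1}/\lambda_{r_2}=(r_2/r_1)^s\le(r_2/r_1)^{1-s}\le Ct. \tag{14}$$

Let $(u,v)$ be stable and $\mu=\|\hat B(u,v)\|$. With either vector fixed, $\mathcal E$ is a quadratic form in the other. A stable point of a quadratic form on a sphere is a top eigenvector. Thus
$$\|\hat B(x,v)\|\le\mu\|x\|\quad(x\in\mathcal U),\qquad\|\hat B(u,y)\|\le\mu\|y\|. \tag{15}$$
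Suppose $(u,v)$ is a $(t/8)$-feature. Then $\|u-\phi\|\le t/4$ for some unit vector $\phi\in\mathcal H_k\subseteq\mathcal U$. We derive a contradiction on events that depend only on the data.

**The energy is large.** Let $A$ be the set of first operands that occur with some $b\le r_2$. Each $a$ lies in $A$ independently with probability $1-e^{-L(r_2)}$. So $|A|\ge t^2M/2$ with probability $1-o(1)$. Conditioning on $|A|$ and applying (T3), with probability $1-o(1)$ every unit vector in every $\mathcal H_k$ has norm at least $t/2$ on $A$.

Hence $u$ has norm at least $t/4$ on $A$. Applying (15) to $y=e_b$,
$$r_2\mu^2\ge\sum_{b\le r_2}\sum_a\xi_{ab}^2|u_a|^2\ge t^2/16.$$
Since $r_2\lambda_{r_2}\le L(r_2)\le2t^2$,
$$\mu^2\ge\lambda_{r_2}/32>0. \tag{16}$$

**The entries of $v$ are small.** With probability $1-o(1)$, every label has an unobserved input. Suppose $\xi_{ab}\ge1$, and pick an unobserved pair $(a',b')$ with $a'b'=ab$. The coordinate $ab$ of $\hat B(e_a-e_{a'},v)$ is $\xi_{ab}v_b$. By (15), $|v_b|\le\sqrt2\,\mu$ for every $b$ that occurs.

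**A feature cannot supply this energy.** Let $\Xi_{hb}=\xi_{hb^{-1},b}$. Split this matrix into $\Xi'$, with the columns $b\le r_1$, and $\Xi''$, with the rest. By (4),
$$\|\hat B(\phi,v)\|\le\sqrt{D/M}\,\big(\sqrt2\,\mu\|\Xi'\mathbf 1\|+\|\Xi''\|\big).$$
For the first term, $\mathbb E\|\Xi'\mathbf 1\|^2=M(L(r_1)+L(r_1)^2)\le4Mt$. For the second, $s>1/2$ gives
$$\|\mathbb E\Xi''\|^2=M\sum_{b>r_1}\lambda_b^2\le CMr_1\lambda_{r_1}^2\le CM\lambda_{r_1}.$$

Each squared row or column norm of $\Xi''$ has mean at most $2M\lambda_{r_1}$. Its entries are Poisson with mean at most $1$. Truncating them at $C\log M$ and using Chernoff's bound, the expected maximum of these squared norms is at most $C(M\lambda_{r_1}+\log^3M)$. Since $M\lambda_{r_1}\ge M\lambda_M$ is at least of order $\log^3M$, (T4) gives $\mathbb E\|\Xi''\|\le C\sqrt{M\lambda_{r_1}}$.

By Markov's inequality, (14) and (16), with probability at least $1-\delta/2$,
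$$\|\hat B(\phi,v)\|\le C\big(\mu\sqrt t+\sqrt{\lambda_{r_1}}\big)\le C'\sqrt t\,\mu.$$
Fix $t$ so small that $C'\sqrt t\le1/2$. Then (15) gives
$$\mu\le\|\hat B(\phi,v)\|+\|\hat B(u-\phi,v)\|\le\mu/2+t\mu/4<\mu,$$
a contradiction. ∎

**Proof of Theorem 4, part 2.** We have $\nu_r\le r^{-s}$. For any fixed $\theta>0$, the expected number of second operands that occur is at most $\theta M+Mn(\theta M)^{-s}=\theta M+o(M)$. Markov's inequality gives the first claim. At a critical point, $2\mathcal E\,v_b$ equals the Euclidean gradient of $\mathcal E$ in $v_b$, which is zero if $b$ does not occur. ∎

### C.3 Memorization

**Proof of Proposition 1.** Each count has mean $M^{-\beta}$. Choose an integer $m$ with $1<m\beta<2$.

For a pair $(a,b)$ with label $h$, define a weighted graph as follows. Its vertices are the other $M-1$ first operands, the other $M-1$ second operands, and the other $M-1$ labels. Each triple $(a',b',a'b')$ that agrees with $(a,b,h)$ in exactly one position joins its other two entries, with weight $\xi_{a'b'}$.

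Every vertex meets two edges. Its weighted degree is therefore $\mathrm{Poisson}(2M^{-\beta})$, independently of $\xi_{ab}$. The probability that some degree is at least $m$ is at most $3M(2M^{-\beta})^m=o(1)$.

The number of pairs with $\xi_{ab}=m$ is binomial, with mean of order $M^{2-m\beta}\to\infty$. The expected number of those pairs whose graph has a degree at least $m$ is of smaller order. So with probability $1-o(1)$, some pair has $\xi_{ab}=m$ and adjacency matrix of norm at most $m-1$.

Take unit vectors $u,v,w$ near $e_a,e_b,e_h$. Let $r^2$ be their total squared mass outside those three coordinates. No triple agrees with $(a,b,h)$ in exactly two positions, so
$$|\langle w,\hat B(u,v)\rangle|\le m\big(1-\tfrac12r^2\big)+\tfrac12(m-1)r^2+O(r^3)\le m$$
for small $r$. Choose $w=\hat B(u,v)/\|\hat B(u,v)\|$, which is near $e_h$. This gives $\mathcal E(u,v)\le m^2/2=\mathcal E(e_a,e_b)$. ∎
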